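# Minimax Near-Optimal Scenario Selection for Every Finite Right-Hand-Side Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact oracle for a two-stage stochastic linear program can solve a few scenarios and reuse their dual solutions for the others. We ask how much is lost by choosing those scenarios without looking at the recourse problem. We consider fixed recourse, deterministic costs, and any finite distribution of $s$ right-hand-side parameters whose marginal prices lie in a known convex body. Let $e_k$ be the worst-case error, over all such recourse problems, of the best $k$ dual solutions chosen with full knowledge of the problem. For every distribution, we construct one set of $O(s^2k\log 2k)$ scenarios whose error is $O(s\Lambda)e_k$ on all these problems simultaneously. The factor $\Lambda$ is logarithmic, and is at most $1+\log N$ for $N$ equiprobable scenarios. For fixed $s$, the accuracy $e_k$ itself is reached with $k$ times a polylogarithmic number of scenarios. When the body is a polytope, the set and a certified error bound are computed in randomized polynomial time. The proof combines a self-concordant smoothing of the recourse function with a hitting set for ellipsoids.

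**Key words.** two-stage stochastic linear programs, inexact oracles, scenario selection, Jensen bounds, self-concordance

**AMS subject classifications.** 90C15, 90C25, 41A46

## 1. Introduction.

Much of the effort in decomposing a two-stage stochastic program goes into the second-stage problems, one for each scenario and iteration. If the recourse matrix and the costs are deterministic, these problems share their dual feasible set. A dual solution found for one scenario then gives a valid cut for all the others.

Oliveira, Sagastizábal, and Scheimberg [17] built an inexact oracle on this fact. It retains scenarios whose right-hand sides are far from collinear, solves them, and assigns the best stored dual solution to each remaining scenario. The error bound in [17, Prop. 4.1] is finite, which suffices for the inexact bundle method of [13], but it does not decrease as more scenarios are retained. A second oracle in [17] selects scenarios by the transportation distance of [6].

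In their basic form, both rules look only at the scenarios. Other approaches consult the recourse problem itself, through adaptive partitions [19] or problem-based reduction [2], [10]. It is natural to ask whether some rule of the first kind can compete with all rules of the second kind, whatever the scenario set.

We show that this is so in the worst case over recourse problems. Fix $N$ scenarios in $\mathbb R^s$, their probabilities, and a convex body $U$ containing the marginal prices of the random parameters. For a given recourse problem, consider the error of the best $k$ dual solutions, chosen with complete knowledge of that problem. Let $e_k$ be the supremum of this error over recourse problems compatible with $U$.

Theorem 4.1 gives a single set $V$ of scenarios, chosen before the recourse problem is known. For equiprobable scenarios, its worst-case error $\beta(V)$ satisfies

$$|V|=O(s^2k\log 2k),\qquad \beta(V)\le 2400\,s\,(1+\log N)\,e_k .$$

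A version with no dependence on $N$ holds for arbitrary probabilities. Theorem 4.3 removes the loss in accuracy, at the price of a factor in $|V|$ that is polylogarithmic for fixed $s$. Thus, in fixed dimension and for every scenario set, knowing the recourse problem saves at most a polylogarithmic factor in the worst-case number of dual solutions needed. Neither the collinearity rule nor the transportation distance is comparably efficient in general (Proposition 5.1).

The guarantees that we know in the literature are of two other types. Approximation algorithms for scenario reduction [18] are near-optimal for each distribution, but with respect to a transportation distance. That distance ignores the convexity of the recourse function. Rates that exploit convexity are known for particular measures, such as the uniform one [12], or for smooth integrands through quantization [11]. They do not compare a rule with the best one for a given scenario set. Our benchmark is the best Jensen bound with $k$ groups, a classical object [3]. Finally, adaptive information is known to be useless for integration over convex *symmetric* classes [20]. This principle can fail without symmetry [16], and our class is not symmetric.

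The main difficulty is that the scenarios whose cuts serve a given scenario well form a complicated set, which depends on the recourse function. We show that an ellipsoid can replace this set, provided the selection also does well on certain smoothed versions of the function. The smoothing is the logarithmic Laplace transform, used in convex geometry in [14], and its self-concordance rests on [4]. Ellipsoids play a related role in the approximation of convex bodies [1]. The rounding step uses the filtering idea of [15] and the combination of linear programming with nets from [7].

Section 2 introduces the model and the benchmark. Section 3 constructs the ellipsoids. The selection rule, its analysis, and the resulting oracle are in section 4. Section 5 compares the rule with proximity criteria, and section 6 discusses limitations.

## 2. General setting.

Given scenarios $\xi_1,\dots,\xi_N\in\mathbb R^s$ with probabilities $p_i>0$, consider

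$$\min_{x\in X}\ f(x):=c^\top x+\sum_{i=1}^Np_iQ(x;\xi_i),\tag{2.1}$$

where $X$ is a nonempty polyhedron, $h(\xi)=h_0+H\xi$, and

$$Q(x;\xi):=\min\{q^\top y:\ Wy=h(\xi)-Tx,\ y\ge0\}.$$

*Assumption* 1.

- The data $q,T,W$ are deterministic, and $W$ has full row rank.
- The value $Q(x;\xi_i)$ is finite for all $x\in X$ and all $i$.
- A compact convex set $U\subset\mathbb R^s$ with nonempty interior is known, and it contains $H^\top u$ for every vertex $u$ of $\{u:W^\top u\le q\}$.

Random matrices $T$ are discussed in section 4.3. Let $\mathcal F$ be the class of finite convex functions on $\mathbb R^s$ whose subgradients all lie in $U$. For each $x$, the maximum of $u^\top(h(\xi)-Tx)$ over the dual vertices is a function of $\xi$ in $\mathcal F$. It equals $Q(x;\cdot)$ on the convex hull of the scenarios.

Throughout, $C$ denotes absolute constants, and we set $p_{\min}:=\min_ip_i$,

$$\Delta:=\max_{i,j}\max_{u,u'\in U}(u-u')^\top(\xi_i-\xi_j),\qquad \Lambda(a):=1+\log\min\{1/p_{\min},\,1+\Delta/a\}.$$

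### 2.1. The benchmark.

For a group $S$ of scenarios, let $p(S)$ be its probability and $\bar\xi_S$ its conditional mean. The Jensen gap of a partition $\mathcal P$ of $\{1,\dots,N\}$ is

$$G(\varphi,\mathcal P):=\sum_ip_i\varphi(\xi_i)-\sum_{S\in\mathcal P}p(S)\varphi(\bar\xi_S).$$

Define

$$e_k(\varphi):=\min_{|\mathcal P|\le k}G(\varphi,\mathcal P),\qquad e_k:=\sup_{\varphi\in\mathcal F}e_k(\varphi).\tag{2.2}$$

The partition in (2.2) is allowed to depend on $\varphi$.

The supremum is unchanged if only linear recourse problems are allowed. Indeed, replacing $\varphi$ by the maximum of its tangents $b_j+g_j^\top\xi$ at the $N$ scenarios does not decrease any Jensen gap. This maximum is the value of

$$\min\{y_0:\ z=\xi,\ y_0-g_j^\top z\ge b_j\text{ for all }j\},$$

which satisfies Assumption 1 when put in standard form.

LEMMA 2.1. *Let $\varphi\in\mathcal F$. Among all affine functions $\ell_1,\dots,\ell_k$ that are at most $\varphi$ on the convex hull of the scenarios,*

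$$\min\sum_ip_i\big[\varphi(\xi_i)-\max_j\ell_j(\xi_i)\big]=e_k(\varphi).$$

*Proof.* Group the scenarios according to a maximizing index $j$. For the group $S$ with index $j$,

$$\sum_{i\in S}p_i\ell_j(\xi_i)=p(S)\ell_j(\bar\xi_S)\le p(S)\varphi(\bar\xi_S).$$

Hence the error is at least $e_k(\varphi)$. Tangents at the means of an optimal partition attain this value. ∎

Thus no pool of $k$ dual feasible points has error below $e_k(\varphi)$, however it is found.

The benchmark also limits any procedure that learns about $\varphi$ only through its value and a subgradient at $k$ adaptively chosen points. The maximum of the $k$ tangents obtained belongs to $\mathcal F$ and is consistent with the same answers. By Lemma 2.1, its expectation is smaller than that of $\varphi$ by at least $e_k(\varphi)$. Consequently:

- a deterministic procedure has worst-case error at least $e_k/2$;
- a procedure, randomized or not, that must return a valid lower bound has worst-case error at least $e_k$.

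### 2.2. Selections that do not depend on the recourse problem.

Let $V\subset\{1,\dots,N\}$ be nonempty. For $\varphi\in\mathcal F$ and subgradients $g_v\in\partial\varphi(\xi_v)$, put

$$D_{iv}:=\varphi(\xi_i)-\varphi(\xi_v)-g_v^\top(\xi_i-\xi_v)\in[0,\Delta],\qquad \delta_i:=\min_{v\in V}D_{iv}.$$

The number $\delta_i$ is the error on scenario $i$ when the best cut from $V$ is used. The worst-case error of $V$ is

$$\beta(V):=\sup\Big\{\sum_ip_i\delta_i:\ \varphi\in\mathcal F,\ g_v\in\partial\varphi(\xi_v)\Big\}.$$

Only finitely many values of $\varphi$ will enter our optimization problems. Let $\zeta_r$ range over the points $(\xi_i+\xi_j)/2$ with $i\le j$, starting with $\zeta_1=\xi_1$. These points include the scenarios. Define

$$\mathcal D:=\{(\alpha_r,g_r)_r:\ \alpha_1=0,\ g_r\in U,\ \alpha_{r'}\ge\alpha_r+g_r^\top(\zeta_{r'}-\zeta_r)\text{ for all }r,r'\}.$$

This set is compact and convex, and it is a polytope if $U$ is one. It consists exactly of the values and subgradients at the $\zeta_r$ of functions in $\mathcal F$ that vanish at $\xi_1$. To recover such a function from an element of $\mathcal D$, take $\max_r[\alpha_r+g_r^\top(\cdot-\zeta_r)]$.

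LEMMA 2.2 (fixed weights). *For each $V$ there are probabilities $\bar p_v$ and points $\bar\xi_v$ in the convex hull of the scenarios, $v\in V$, such that for all $\varphi\in\mathcal F$ and $g_v\in\partial\varphi(\xi_v)$,*

$$\sum_ip_i\varphi(\xi_i)-\beta(V)\le\sum_{v\in V}\bar p_v\big[\varphi(\xi_v)+g_v^\top(\bar\xi_v-\xi_v)\big]\le\sum_{v\in V}\bar p_v\varphi(\bar\xi_v)\le\sum_ip_i\varphi(\xi_i).\tag{2.3}$$

*There is also a partition $\mathcal P$ with at most $(s+2)|V|$ groups such that $G(\varphi,\mathcal P)\le\beta(V)$ for all $\varphi\in\mathcal F$.*

*Proof.* Let $\pi$ range over nonnegative $N\times|V|$ matrices with unit row sums. The function $\sum_{i,v}p_i\pi_{iv}D_{iv}$ is bilinear in $\pi$ and the element of $\mathcal D$. By the minimax theorem,

$$\min_\pi\max_{\mathcal D}\sum_{i,v}p_i\pi_{iv}D_{iv}=\max_{\mathcal D}\sum_ip_i\delta_i=\beta(V).\tag{2.4}$$

For an optimal $\pi$, set $\bar p_v=\sum_ip_i\pi_{iv}$ and $\bar p_v\bar\xi_v=\sum_ip_i\pi_{iv}\xi_i$. The first inequality in (2.3) restates (2.4), and the other two follow from convexity.

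The matrices $\pi$ that give the same $\bar p_v$ and $\bar p_v\bar\xi_v$ form a polytope with $N+(s+1)|V|$ equality constraints. At a vertex, at most $(s+1)|V|$ rows have more than one positive entry. Make those scenarios singletons, and group the others by their positive entry. This refines the aggregation, so by convexity it does not increase the gap. ∎

## 3. Ellipsoids attached to a recourse function.

For a convex function $\varphi$, write

$$J_\varphi(\xi,\zeta):=\varphi(\xi)+\varphi(\zeta)-2\varphi\big((\xi+\zeta)/2\big)\ge0 .$$

The conjugate $\varphi^*$ of $\varphi\in\mathcal F$ is bounded below and is $+\infty$ outside $U$. We may always assume that it is finite on $U$. To see this, replace $\varphi$ by $\max\{\varphi,\sigma_U-M\}$, where $\sigma_U$ is the support function of $U$. The new function lies in $\mathcal F$, and its conjugate is at most $M$ on $U$. For large $M$ it agrees with $\varphi$ near the convex hull of the scenarios.

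We use one fact about log-concave distributions [4, Lem. 2]: a centered real random variable $Z$ with a log-concave density satisfies

$$|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}.\tag{3.1}$$

LEMMA 3.1. *Let $\varphi\in\mathcal F$ have a conjugate that is finite on $U$, and let $t>0$. There are a smooth function $\varphi_t\in\mathcal F$ and ellipsoids $E_t(\xi)$, centered at each $\xi\in\mathbb R^s$, with the following properties.*

(i) *If $\zeta\notin E_t(\xi)$, then*

$$J_{\varphi_t}(\xi,\zeta)>t/100\quad\text{and}\quad\varphi_t(\zeta)-\varphi_t(\xi)-\nabla\varphi_t(\xi)^\top(\zeta-\xi)>t/50.$$

(ii) *For each $\xi$ there is an affine $\ell$ such that $0\le\varphi-\ell\le3st$ on the ellipsoid obtained by doubling $E_t(\xi)$ about its center.*

(iii) *If $\zeta\in E_t(\xi)$ and $g\in\partial\varphi(\zeta)$, then $\varphi(\xi)-\varphi(\zeta)-g^\top(\xi-\zeta)\le6st$.*

(iv) *If $t>4\Delta$ and $\xi$ is in the convex hull of the scenarios, then $E_t(\xi)$ contains every scenario.*

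*Proof.* Define

$$\Phi(\xi):=\log\int_U\exp\Big(\frac{u^\top\xi-\varphi^*(u)}t\Big)\,du,\qquad\varphi_t:=t\Phi .$$

Let $\rho_\xi$ be the probability measure with density proportional to the integrand, and let $\mathbb E_\xi$ denote its expectation. This measure is log-concave.

Differentiation gives $\nabla\varphi_t(\xi)=\mathbb E_\xi u\in U$ and $\nabla^2\Phi(\xi)=\operatorname{Cov}_\xi(u)/t^2\succ0$. In particular, $\varphi_t\in\mathcal F$. Put

$$\|d\|_\xi:=(d^\top\nabla^2\Phi(\xi)d)^{1/2},\qquad E_t(\xi):=\{\zeta:\|\zeta-\xi\|_\xi\le1/4\}.$$

Fix $\zeta\ne\xi$, and write $d=\zeta-\xi$, $r=\|d\|_\xi$, and $\psi(\tau)=\Phi(\xi+\tau d)$. The derivatives $\psi''(\tau)$ and $\psi'''(\tau)$ are the second and third central moments of $u^\top d/t$ under $\rho_{\xi+\tau d}$. Marginals of log-concave measures are log-concave, so (3.1) gives $|((\psi'')^{-1/2})'|\le1$. Therefore, on $[0,1]$,

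$$\psi''\ge\frac{r^2}{(1+r)^2},\qquad\text{and}\qquad\psi''\le\frac{r^2}{(1-r)^2}\ \text{ if }r<1.\tag{3.2}$$

We also have

$$J_\Phi(\xi,\zeta)=\int_0^1\min\{\tau,1-\tau\}\,\psi''(\tau)\,d\tau,$$

$$B:=\Phi(\zeta)-\Phi(\xi)-\nabla\Phi(\xi)^\top d=\int_0^1(1-\tau)\psi''(\tau)\,d\tau .$$

If $r>1/4$, then $\psi''>1/25$ by (3.2), and item (i) follows.

For item (ii), let $\ell(\zeta):=\mathbb E_\xi[u^\top\zeta-\varphi^*(u)]$, an affine minorant of $\varphi$. Fix $\zeta$ with $r\le1/2$, so that $B\le1/2$ by (3.2). (If $\zeta=\xi$, then $B=0$.) Consider the Fenchel gap

$$\gamma(u):=\varphi(\zeta)+\varphi^*(u)-u^\top\zeta\ge0 .$$

Then $\varphi(\zeta)-\ell(\zeta)=\mathbb E_\xi\gamma$, and $\rho_\zeta$ has density proportional to $e^{-\gamma/t}$.

The function $\gamma$ is convex and vanishes at any $u_0\in\partial\varphi(\zeta)$. Hence $\gamma(u_0+w/2)\le\gamma(u_0+w)/2$ for all $w$, and a change of variables yields

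$$\mathbb E_\zeta\,e^{\gamma/(2t)}=\frac{\int e^{-\gamma/(2t)}}{\int e^{-\gamma/t}}\le2^s .$$

Direct computation gives $\mathbb E_\xi\log(d\rho_\xi/d\rho_\zeta)=B$. By Jensen's inequality,

$$\frac{\mathbb E_\xi\gamma}{2t}-B=\mathbb E_\xi\log\Big(e^{\gamma/(2t)}\frac{d\rho_\zeta}{d\rho_\xi}\Big)\le\log\mathbb E_\zeta\,e^{\gamma/(2t)}\le s\log2 .$$

Thus $\varphi(\zeta)-\ell(\zeta)\le t(1+2s\log2)\le3st$.

For item (iii), put $\zeta'=2\zeta-\xi$, which lies in the doubled ellipsoid. Since $g^\top(\zeta-\xi)=g^\top(\zeta'-\zeta)\le\varphi(\zeta')-\varphi(\zeta)$, the quantity to be bounded is at most $\varphi(\xi)-2\varphi(\zeta)+\varphi(\zeta')$. Subtracting $\ell$ from $\varphi$ does not change this second difference, so item (ii) bounds it by $6st$.

Finally, under the assumptions of item (iv), $u^\top(\xi_i-\xi)$ ranges over an interval of length at most $\Delta$ as $u$ varies in $U$. Hence $\|\xi_i-\xi\|_\xi\le\Delta/t<1/4$. ∎

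Items (i) and (iii) concern two different functions. A small midpoint gap for $\varphi_t$ forces membership in an ellipsoid, and that membership makes the cut of $\varphi$ accurate. The ellipsoids are used only in the analysis.

## 4. Defining the inexact oracle.

### 4.1. Scenario selection.

Let $\mathcal Z_k$ be the polytope of pairs $(\omega,z)\in\mathbb R^N\times\mathbb R^{N\times N}$ such that

$$0\le z_{iv}\le\omega_v,\qquad\sum_vz_{iv}=1,\qquad\sum_v\omega_v=k .$$

Here $\omega_v$ is the fraction of scenario $v$ that is retained, and $z_{iv}$ is the fraction of scenario $i$ assigned to it.

**Algorithm 1 (selection against the worst recourse function).**

**Step 0 (initialization).** The scenarios, their probabilities, the set $U$, and an integer $k\ge1$ are given.

**Step 1 (fractional selection).** Find $(\omega,z)$ solving

$$\eta:=\min_{(\omega,z)\in\mathcal Z_k}\ \max_{\mathcal D}\ \sum_{i,v}p_iz_{iv}J_\varphi(\xi_i,\xi_v).\tag{4.1}$$

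**Step 2 (sampling).** Draw $\lceil C_0s^2k\log2k\rceil$ indices independently, with probabilities $\omega_v/k$. Let $V$ be the set of indices drawn.

**Step 3 (certificate).** Solve (2.4) to obtain $\beta(V)$ and the weights of Lemma 2.2.

The objective in (4.1) depends on $\varphi$ only through its data in $\mathcal D$, and it is bilinear. If $U$ is a polytope given by inequalities, dualizing the inner maximum turns (4.1) and (2.4) into linear programs of polynomial size. For rational data and $k\le N$, the algorithm therefore runs in randomized polynomial time.

The absolute constant $C_0$ comes from the net theorem [9]. In the form we need, the theorem concerns a probability measure, a family of sets of Vapnik–Chervonenkis dimension at most $d$, and a number $0<\alpha\le1/2$. It states that, with probability at least $1/2$, a sample of size $Cd\alpha^{-1}\log(1/\alpha)$ meets every set in the family whose measure is at least $\alpha$.

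THEOREM 4.1. *For every finite distribution, every $U$, and every $k$, the set $V$ of Algorithm 1 has the following properties with probability at least $1/2$.*

(i) *For all $\varphi\in\mathcal F$, all choices of subgradients, and all $\tau>0$,*

$$\sum_{i:\,\delta_i>\tau}p_i\le\frac{2400\,s\,e_k}{\tau}.$$

(ii) *For every $a>0$ with $a\ge2400\,s\,e_k$, we have $\beta(V)\le a\Lambda(a)$. In particular,*

$$\beta(V)\le2400\,s\,\big(1+\log(1/p_{\min})\big)\,e_k .$$

*Proof.* We first show that $\eta\le2e_k$. By the minimax theorem, it is enough to exhibit a point of $\mathcal Z_k$ with cost at most $2e_k$ for each fixed $\varphi\in\mathcal F$.

Take a partition $\mathcal P$ attaining $e_k(\varphi)$. For $i,v$ in the same group $S$, set $z_{iv}=\omega_v=p_v/p(S)$, and set the other entries of $z$ to zero. Then $\sum_v\omega_v=|\mathcal P|\le k$, and we increase $\omega$ if necessary to get equality.

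With the weights $p_ip_v/p(S)^2$, the midpoints $(\xi_i+\xi_v)/2$ for $i,v\in S$ have mean $\bar\xi_S$. Jensen's inequality gives

$$\sum_{i,v\in S}\frac{p_ip_v}{p(S)}J_\varphi(\xi_i,\xi_v)\le2\Big[\sum_{i\in S}p_i\varphi(\xi_i)-p(S)\varphi(\bar\xi_S)\Big].$$

Summing over the groups proves that $\eta\le2e_k$.

Next, an ellipsoid is the set where a polynomial of degree two is nonnegative. Ellipsoids therefore have Vapnik–Chervonenkis dimension at most $(s+1)(s+2)/2$. Apply the net theorem to the measure $\omega/k$ with $\alpha=1/(2k)$. With probability at least $1/2$,

$$\text{every ellipsoid }E\text{ with }\sum_{v:\,\xi_v\in E}\omega_v\ge\frac12\ \text{ contains some }\xi_v\text{ with }v\in V.\tag{4.2}$$

This event does not involve $\varphi$. Assume from now on that it holds.

Fix $\varphi$, its subgradients, and $\tau>0$. As explained in section 3, we may suppose that $\varphi^*$ is finite on $U$. Apply Lemma 3.1 with $t=\tau/(6s)$.

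Suppose that $\delta_i>\tau$. By Lemma 3.1(iii), $E_t(\xi_i)$ contains no selected scenario. By (4.2), its $\omega$-mass is less than $1/2$. Since $z_{iv}\le\omega_v$, more than half of row $i$ of $z$ is assigned to scenarios outside $E_t(\xi_i)$. Lemma 3.1(i) then gives

$$\sum_vz_{iv}J_{\varphi_t}(\xi_i,\xi_v)>t/200 .$$

Now $\varphi_t$ also belongs to $\mathcal F$, so it is one of the functions against which $z$ was optimized. Multiplying by $p_i$ and summing,

$$\frac t{200}\sum_{i:\,\delta_i>\tau}p_i\le\sum_{i,v}p_iz_{iv}J_{\varphi_t}(\xi_i,\xi_v)\le\eta\le2e_k .$$

This proves item (i).

For item (ii), let $\delta_{\max}=\max_i\delta_i$. We know that $\delta_{\max}\le\Delta$, and item (i) implies $\delta_{\max}\le a/p_{\min}$. Therefore

$$\sum_ip_i\delta_i\le\int_0^{\delta_{\max}}\min\{1,a/\tau\}\,d\tau\le a+a\log\max\{1,\delta_{\max}/a\}\le a\Lambda(a).$$

The last assertion follows by letting $a$ decrease to $2400\,s\,e_k$. ∎

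Step 3 computes the worst-case error of the set actually drawn, so the certificate is valid whatever the outcome of the sampling. Repeating Steps 2–3 $r$ times and keeping the best set gives item (ii) with probability at least $1-2^{-r}$.

### 4.2. Equal accuracy in fixed dimension.

To remove the loss in accuracy, we subdivide the ellipsoids. The next lemma is Dudley's approximation argument [5], written for functions.

LEMMA 4.2. *Let $w$ be finite and convex on $\mathbb R^s$. Suppose that at each point $\xi$ of the Euclidean unit ball a subgradient $g(\xi)$ with $|g(\xi)|\le L$ is given. For $0<\theta\le1$, there are at most $(5/\theta)^s$ of the corresponding tangents whose maximum is within $L\theta^2/4$ of $w$ on the ball.*

*Proof.* The points $\xi+g(\xi)/L$ lie in the ball of radius 2. A maximal $\theta$-separated subset of them has at most $(1+4/\theta)^s\le(5/\theta)^s$ elements. For each $\xi$ there is thus a retained $\zeta$ such that $A=\xi-\zeta$ and $A'=(g(\xi)-g(\zeta))/L$ satisfy $|A+A'|\le\theta$. The error at $\xi$ of the tangent at $\zeta$ is at most $LA^\top A'\le L|A+A'|^2/4$. ∎

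THEOREM 4.3. *Let $\varepsilon>0$, suppose that $e_k\le\varepsilon$, and write $\Lambda=\Lambda(\varepsilon)$. There is a set $V$ with*

$$\beta(V)\le\varepsilon\qquad\text{and}\qquad|V|\le(Cs\Lambda)^{s+2}\,k\log2k .$$

*Algorithm 1, run with a suitably enlarged $k$, returns such a set with probability at least $1/2$.*

*Proof.* We claim that, for $0<\theta\le1$,

$$e_{k'}\le600\,s\Lambda\theta^2\varepsilon,\qquad\text{where }k':=\lfloor8\Lambda(5/\theta)^s\rfloor\,k.\tag{4.3}$$

Fix $\varphi\in\mathcal F$, with $\varphi^*$ finite on $U$. Put $t_j=2^j\varepsilon$, and let $\bar\jmath\ge0$ be the least index with $t_{\bar\jmath}>\min\{50\varepsilon/p_{\min},4\Delta\}$. Then $2^{\bar\jmath}\le100e^{\Lambda-1}$, so $\bar\jmath+1\le8\Lambda$.

For each $j\le\bar\jmath$, choose a partition $\mathcal P_j$ with at most $k$ groups and $G(\varphi_{t_j},\mathcal P_j)\le\varepsilon$. Say that scenario $i$ is *covered at level $j$* if $\xi_i\in E_{t_j}(\bar\xi_S)$, where $S\in\mathcal P_j$ is its group.

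The Jensen gap is the mean error of the tangents at the group means. By the second inequality in Lemma 3.1(i), the scenarios not covered at level $j$ have total probability at most $50\varepsilon/t_j$. At level $\bar\jmath$ all scenarios are covered: either this bound is below $p_{\min}$, or Lemma 3.1(iv) applies. If $j(i)$ is the first level at which $i$ is covered, then

$$\sum_ip_it_{j(i)}\le t_0+\sum_{j=1}^{\bar\jmath}t_j\frac{50\varepsilon}{t_{j-1}}\le800\Lambda\varepsilon .$$

Consider one of the ellipsoids at level $j$, and choose affine coordinates in which it is the unit ball. By Lemma 3.1(ii), $\varphi-\ell$ takes values in $[0,3st_j]$ on the ball of radius 2. Its subgradients on the unit ball therefore have norm at most $3st_j$. Lemma 4.2 provides at most $(5/\theta)^s$ tangents of $\varphi$ with error at most $3st_j\theta^2/4$ on this ellipsoid.

Over all groups and levels we obtain at most $k'$ tangents, whose mean error is at most $(3s\theta^2/4)\cdot800\Lambda\varepsilon$. Lemma 2.1 now gives (4.3).

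Choose $\theta=1/(2400\,s\Lambda)$ and $a=\varepsilon/(4\Lambda)$. By (4.3), $2400\,s\,e_{k'}\le a$. Moreover, $\Lambda(a)\le\Lambda+\log(4\Lambda)\le3\Lambda$. Theorem 4.1, applied with $k'$, gives $\beta(V)\le a\Lambda(a)\le\varepsilon$. Finally,

$$|V|\le Cs^2k'\log2k'\le Cs^4\Lambda^2(12000\,s\Lambda)^s\,k\log2k,$$

which has the stated form after enlarging $C$. ∎

The least $k$ with $e_k\le\varepsilon$ need not be known. One can run Algorithm 1 for each parameter up to $N$ and keep the smallest set whose certificate is at most $\varepsilon$, using all scenarios if there is none.

### 4.3. The oracle.

The selection is made once, before the optimization starts.

**Inexact Oracle 1 (certified selection).**

**Step 0 (initialization).** A point $x\in X$ and the set $V$ from Algorithm 1 are given.

**Step 1 (exact calculations).** For each $v\in V$, find an optimal dual vertex $u_v$ for $Q(x;\xi_v)$.

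**Step 2 (estimates).** For each $i$, let $\vartheta_i$ maximize $u^\top(h(\xi_i)-Tx)$ over $\{u_v:v\in V\}$. Return

$$f_x=c^\top x+\sum_ip_i\vartheta_i^\top(h(\xi_i)-Tx),\qquad g_x=c-\sum_ip_iT^\top\vartheta_i .$$

PROPOSITION 4.4. *Under Assumption 1, for all $x,x'\in X$,*

$$f(x)-\beta(V)\le f_x\le f(x),\qquad f_x+g_x^\top(x'-x)\le f(x').$$

*Moreover, the objective $\bar f$ obtained from (2.1) by using the scenarios $(\bar\xi_v,\bar p_v)$ satisfies $f-\beta(V)\le\bar f\le f$ on $X$.*

*Proof.* Let $\varphi\in\mathcal F$ be the function associated with $Q(x;\cdot)$ in section 2. Then $H^\top u_v\in\partial\varphi(\xi_v)$ and $f(x)-f_x=\sum_ip_i\delta_i\in[0,\beta(V)]$. The cut is valid because each $\vartheta_i$ is dual feasible. The statement about $\bar f$ is (2.3). ∎

In the notation of [17, eq. (3.3)], this oracle has $\epsilon_g=0$ and $\epsilon_f=\beta(V)$, so the convergence theory of [13] applies with an error known in advance. Alternatively, any minimizer of $\bar f$ is $\beta(V)$-optimal for (2.1). The aggregated problem is of the kind used in [8], [19].

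If $T$ is random, the selection can be repeated at each $x$, with the vectors $d_i=h_i-T_ix$ as scenarios and with $U$ containing the dual vertices. The cuts remain valid, and Theorems 4.1 and 4.3 apply to each call.

Collinearity is incorporated by a normalization. If the first coordinates $d_{i1}$ are positive, use the remaining coordinates of $d_i/d_{i1}$ as scenarios, with probabilities proportional to $p_id_{i1}$. By positive homogeneity, this divides all mean errors by $\sum_ip_id_{i1}$. Collinear scenarios then coincide, and the dimension drops by one.

## 5. Assessment of selection rules.

### 5.1. Proximity criteria.

The following example shows that closeness of scenarios can be a poor guide. Let $s=2$, $U=[-1,1]^2$, $n\ge2$, and $b=1/(4n)$. For $j=1,\dots,n$, give the point $(j/n,0)$ probability $2/(3n)$ and the point $(j/n,b)$ probability $1/(3n)$. Let $V_0$ be the lower row.

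PROPOSITION 5.1. *Among sets of $n$ scenarios, $V_0$ is the unique minimizer of the transportation functional $\sum_ip_i\min_{v\in V}|\xi_i-\xi_v|$. It is also the set retained by the collinearity rule of [17, sect. 5.1.1] for the vectors $(1,\xi_i)$, if the lower row is scanned first and the threshold angle lies in $(1/(4n),1/(3n))$. It satisfies $\beta(V_0)\ge1/(24n)$. Algorithm 1 attains error at most $1/(24n)$ with $O(\sqrt n\log^{3/2}n)$ scenarios, with probability at least $1/2$.*

*Proof.* A set of $n$ scenarios that misses $r$ columns contains both points in exactly $r$ columns. A missed column costs at least $1/n^2$. A column with one selected point costs at least $b/(3n)$, with equality only for the lower point. The total is at least $b/3+r(1/n^2-2b/(3n))$, which proves the first assertion.

On this region, the angle between $(1,\xi)$ and $(1,\xi')$ lies between $|\xi-\xi'|/3$ and $|\xi-\xi'|$. The collinearity rule therefore keeps every lower point and deletes the point above it.

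For $\varphi(\xi)=\max\{0,\xi^{(2)}-b/2\}$, where $\xi^{(2)}$ is the second coordinate, all tangents at $V_0$ vanish. The expectation of $\varphi$ is $b/6=1/(24n)$.

Finally, for $k\ge10$, apply Lemma 4.2 in dimension one on each row, with $\theta=10/k$. This gives $e_k\le25/k^2$. The last assertion follows from Theorem 4.1 with $k$ of order $\sqrt{n\log n}$. ∎

### 5.2. A rate valid for all distributions.

Suppose that the scenarios lie in the ball of radius $R$ and that $U$ lies in the ball of radius $L$. Then

$$e_k\le100\,LR\,k^{-2/s}.$$

For $k\ge5^s$ this follows from Lemma 4.2, and otherwise from $e_k\le\Delta\le4LR$.

By Theorem 4.1, for fixed $s$ and any finite distribution, there are at most $K$ scenarios that give valid cuts with error

$$O\big(LR\,K^{-2/s}(\log K)^{1+2/s}\big).$$

Bounds based on transportation distances have worst-case order $K^{-1/s}$. The exponent $2/s$ is the optimal one already for the uniform distribution [12].

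### 5.3. Extra scenarios are necessary.

Some enlargement of $k$ cannot be avoided, even for $s=1$. Take the $N=k+1$ equiprobable points $0,1/k,\dots,1$, with $U=[-1,1]$.

The slope of any $\varphi\in\mathcal F$ increases by at most $2/k$ across one of the $k$ intervals. Merging its endpoints shows that $e_k\le1/(Nk^2)$.

On the other hand, a set $V$ with $k$ elements omits some $\xi_j$. Take $\varphi(\xi)=\max\{0,|\xi-\xi_j|-1/k\}$, with subgradients $\pm1$ at the selected points. Then $\delta_j=1/k$, so $\beta(V)\ge1/(Nk)\ge k\,e_k$.

## 6. Concluding remarks.

For each finite distribution, one selection competes with selections tailored separately to every recourse problem. Only the convexity of $Q(x;\cdot)$ and the bound on its subgradients were used. Theorems 4.1 and 4.3 therefore apply equally to nonlinear recourse functions in $\mathcal F$.

The comparison is between worst cases over $\mathcal F$, and a particular recourse problem may admit a much smaller pool. The benchmark concerns evaluation of the expected recourse, deterministically or with guaranteed lower bounds. It does not restrict Monte Carlo estimates, which may be wrong with small probability. Our constants are not optimized, and the direct formulation of (4.1) involves on the order of $N^4$ inequalities. We make no claim about practical running times.

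Two questions remain open. The first is whether the factor $s\Lambda$ in the error can be replaced by a constant while $|V|/k$ stays polynomial in $s$ and in the logarithms. The second concerns simultaneous randomness in costs and right-hand sides. The recourse function is then convex-concave, and we do not know a counterpart of Lemma 3.1.
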